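# Globally Optimal Blind Constant Modulus Equalization in Polynomial Time at Every Fixed SINR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study global minimization of the constant modulus (CM) cost for an arbitrary finite impulse response channel with white Gaussian noise, driven by i.i.d. proper unit-modulus symbols such as QPSK. Let $n$ be the number of equalizer taps, $L$ the channel length, and $1-\rho$ the mean square error of the best trained linear equalizer. We give a randomized algorithm that needs only a lower bound $\rho_0\le\rho$ and $N=\tilde O((n+L)^2/\rho_0^4)$ received samples. With probability 0.99, it comes within $\epsilon$ of the global minimum of the sample CM cost in $N(n\log(1/\epsilon))^{O(1/\rho_0)}$ arithmetic operations. This is polynomial at every fixed signal-to-interference-plus-noise ratio (SINR) of the trained equalizer, although the constants are large. Conversely, the randomized exponential time hypothesis excludes a dependence of the form $2^{o(1/\rho_0)}$. Without a fixed SINR, the problem is NP-hard under randomized reductions, even for baud spaced equalizers. We also show that the expected CM cost has at most one stationary point per delay, up to phase, below the sharp level $1/3$.**

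***Index Terms*—Blind equalization, computational complexity, constant modulus, convex optimization.**

## I. Introduction

A receiver that can equalize its channel without training saves the bandwidth that the training would occupy. The most widely used criterion for this purpose penalizes deviations of the equalizer output from a constant modulus [2], [3]. The CM cost is a nonconvex quartic, and descent methods can stop at poor local minima [4]. Global convergence is known under ideal conditions, such as a noiseless fractionally spaced channel that the equalizer can invert exactly [5]. With noise or a short equalizer, the theory is local. It locates CM minima near good Wiener equalizers [6], [7] and describes initializations that lead to them [8].

Maričić, Luo, and Davidson [1] proposed to find the global minimum by convex optimization. They replaced nonnegativity of a quartic by a sum-of-squares condition and obtained a semidefinite program (SDP). They showed that its value is correct when perfect equalization is possible, and gave a perturbation bound as the noise vanishes. Their work leaves open whether the global CM minimum can be computed efficiently when perfect equalization is impossible.

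In this paper, we answer that question for i.i.d. proper CM symbols, finite impulse response channels, and white Gaussian noise. The answer is governed by the SINR of the Wiener equalizer, which we write as $\rho/(1-\rho)$. Given $\rho_0\le\rho$ and a record of nearly quadratic length, the global minimum can be found blindly with an exponent $O(1/\rho_0)$ that does not depend on the accuracy. No assumption is made on channel zeros, conditioning, or nondegeneracy of the minimizers. Under the randomized exponential time hypothesis, the dependence on $1/\rho_0$ must be exponential. We also exhibit a channel on which the SDP of [1] has a strict gap. The constants in our algorithm are far too large for a practical receiver, and its purpose is to settle the complexity of the problem.

The closest algorithmic results concern the norm $\|A\|_{2\to4}=\max_{\|w\|=1}\|Aw\|_4$. The expected CM problem reduces to this norm when the channel is known [9]. For a matrix with $m$ rows, Barak *et al.* [10] proved NP-hardness at inverse polynomial accuracy, and solved a constant-gap promise problem in time $\exp(O(\sqrt m))$. Brandão and Harrow [11] gave an additive approximation scheme. For a known channel, it reaches relative error $\epsilon$ in the kurtosis with an exponent of order $(\epsilon\rho)^{-2}$. Recent polynomial-time results give a dimension-dependent approximation factor [12], or a constant additive error for quartics of bounded Frobenius norm [13]. None of these gives high accuracy in polynomial time. As a by-product, we compute $\|A\|_{2\to4}$ for every matrix with an exponent $O(\sqrt m)$, whatever the accuracy.

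Our method has three stages. An SDP repairs the sample cumulant. A random walk then reaches a neighborhood of a global minimizer, with inverse polynomial probability for fixed $\rho_0$. In that neighborhood a rescaled cost is strongly convex in all but $O(1/\rho_0)$ directions, and we eliminate the convex variables. The first two stages are inspired by semidefinite methods with Gaussian rounding for tensor decomposition [14]. The analysis of the walk runs the super-exponential iteration [15] backward in time and uses its known monotonicity [16]. Isolating a few nonconvex directions is a classical idea in quadratic programming [17].

Section II gives the model and the main theorem. Section III describes the algorithm, and Section IV analyzes it. Section V proves the lower bounds. Section VI shows that the expected cost has a hidden convex structure below the level $1/3$, and Section VII concludes. The appendices contain an operation count and a concentration estimate.

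The superscript $H$ denotes conjugate transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_j$ is a coordinate vector. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, and $\tilde O$ also hides logarithms. Upper bounds count real arithmetic operations, with eigendecompositions and random draws charged at polynomial cost. We do not analyze rounding errors. Lower bounds refer to ordinary bit complexity.

## II. Blind CM Equalization

The receiver has $p$ subchannels, with $p=1$ in the baud spaced case. At time $t$ it observes

$$\sum_{l=0}^{L-1}h_la_{t-l}+\sigma\nu_t\in\mathbb C^p .$$

The symbols are i.i.d. with $|a_t|=1$ and $Ea_t=Ea_t^2=0$. The vectors $\nu_t$ are i.i.d. $\mathcal{CN}(0,I)$ and independent of the symbols, and $\sigma\ge0$. Stacking $n_0$ consecutive observations gives the regressor $x_k\in\mathbb C^n$, where $n=pn_0\ge2$. With $m=n_0+L-1$ and $M=m+n$, we can write

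$$x_k=K\xi_k,\qquad K=[c_1,\dots,c_m,\ \sigma I].\tag{2.1}$$

Here $\xi_k\in\mathbb C^M$ contains $m$ symbols followed by $n$ noise samples. The sample CM cost minimized in [1] is

$$f(w)=\frac1N\sum_{k=1}^N\left(|w^Hx_k|^2-1\right)^2,\tag{2.2}$$

and we write $\bar f=Ef$. Let $R=KK^H$ and $\hat R=N^{-1}\sum_kx_kx_k^H$. If these matrices are singular, we work in their ranges, which coincide on the event used in our proof. Define

$$\rho=\max_i\ c_i^HR^{-1}c_i .\tag{2.3}$$

The Wiener equalizer with the best delay has mean square error $1-\rho$.

*Theorem II.1:* There is a randomized algorithm whose inputs are $x_1,\dots,x_N$, $\rho_0\in(0,1]$, and $\epsilon\in(0,1/4]$, and which uses at most

$$N\,\big(n\log(1/\epsilon)\big)^{C/\rho_0}$$

operations. For every channel and noise level in the above model with $\rho\ge\rho_0$, and every

$$N\ge CM^2\rho_0^{-4}\log^3(M/\rho_0),\tag{2.4}$$

it returns $w$ with $f(w)\le\min f+\epsilon$, with probability at least $0.99$.

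For a fixed nonzero channel and noise level, $\rho$ cannot decrease as the equalizer is lengthened. The operation count is therefore polynomial in the equalizer length. The required record length does not depend on $\epsilon$.

We begin with the standard passage from the CM cost to kurtosis [9]. Put $\tilde x_k=\hat R^{-1/2}x_k$ and

$$\hat F(w)=2\|w\|^4-\frac1N\sum_k|w^H\tilde x_k|^4,\qquad \hat\mu=\max_{\|w\|=1}\hat F(w).\tag{2.5}$$

The Cauchy–Schwarz inequality gives $\hat\mu\le1$. For a unit vector $e$,

$$\min_{s\ge0}f\big(\sqrt s\,\hat R^{-1/2}e\big)=1-\frac1{2-\hat F(e)},\tag{2.6}$$

and the minimum is attained at $s=1/(2-\hat F(e))$. When $\hat\mu>0$, it therefore suffices to find a unit vector $e$ with $\hat F(e)\ge(1-\epsilon)\hat\mu$.

The assumptions on the symbols and the noise give

$$E|y^H\xi_k|^4=2\|y\|^4-\sum_{i\le m}|y_i|^4\qquad(y\in\mathbb C^M).\tag{2.7}$$

The same radial minimization then yields

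$$\min\bar f=1-\frac1{2-\bar\mu},\qquad\bar\mu=\max_{w}\frac{\sum_i|c_i^Hw|^4}{(w^HRw)^2}\ge\rho^2.\tag{2.8}$$

## III. The Algorithm

### A. SDP Formulation

Let $\Pi$ be the projector onto the symmetric subspace of $\mathbb C^n\otimes\mathbb C^n$. By a *tensor* we mean a Hermitian matrix $T=\Pi T\Pi$. Write

$$T(x,y;x',y')=(x\otimes y)^HT(x'\otimes y').$$

The quartic $F(w)=T(w,w;w,w)$ determines $T$, and we let $\mu(T)$ be its maximum on the unit sphere. Define $B(v)$, $b(v,x)$, and the partial trace $\Gamma(T)$ by

$$x^HB(v)y=T(x,v;y,v),\qquad b(v,x)=x^HB(v)x,\qquad\Gamma(T)=\sum_jB(e_j).$$

Then $b(v,x)=b(x,v)$ and $\operatorname{tr}B(v)=v^H\Gamma(T)v$. The tensor of $\hat F$ is denoted by $\hat T$.

We use the cone

$$\mathcal P=\{T:\ T\succeq0,\ \operatorname{tr}[T(X\otimes X)]\ge0\text{ for all Hermitian }X\}.$$

It is defined by two linear matrix inequalities of size $n^2$. It is the moment counterpart of the sum-of-squares cone in [1], and is known as the positive partial transpose cone [18]. For any vectors $d_i$, the tensor $T=\sum_i(d_i\otimes d_i)(d_i\otimes d_i)^H$ belongs to $\mathcal P$ and satisfies

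$$F(w)=\sum_i|d_i^Hw|^4,\qquad\Gamma(T)=\sum_i\|d_i\|^2d_id_i^H.\tag{3.1}$$

*Lemma III.1:* If $T\in\mathcal P$, then $B(v)\succeq0$ and

$$|T(x,y;x',y')|^2\le b(x,y)\,b(x',y'),\tag{3.2}$$

$$|T(v,v;x,x)|\le b(v,x)\le\sqrt{F(v)F(x)}.\tag{3.3}$$

If $v$ and $x$ are orthonormal, then also $b(v,x)\le\frac23\mu(T)$.

*Proof:* Positivity of $B(v)$ and (3.2) follow from $T\succeq0$. Taking $X=xv^H+vx^H$ in the definition of $\mathcal P$ gives $b(v,x)+\operatorname{Re}T(v,v;x,x)\ge0$. Varying the phase of $x$ proves the first part of (3.3). The second part is the Cauchy–Schwarz inequality for the form $\operatorname{tr}[T(X\otimes Y)]$ at $X=vv^H$ and $Y=xx^H$.

For orthonormal $v$ and $x$, average $F(v+e^{\mathrm i\phi}x)\le4\mu(T)$ over $\phi$. This gives $F(v)+F(x)+4b(v,x)\le4\mu(T)$. By (3.3), the left side is at least $6b(v,x)$. Q.E.D.

The sample tensor need not belong to $\mathcal P$. For a parameter $\kappa\ge1$ and a small absolute constant $\delta$, we repair it by solving

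$$\begin{aligned}&\text{minimize}\quad t\\&\text{subject to}\quad T\in\mathcal P,\quad\|T-\hat T\|\le\delta t,\quad\Gamma(T)\preceq\kappa tI.\end{aligned}\tag{3.4}$$

We call $\hat T$ *$\kappa$-regular* if $0<t_{opt}\le\hat\mu$.

We need only a feasible pair with $t\le2t_{opt}$. Feasibility implies $\|T\|\le\operatorname{tr}T\le n\kappa t$, so that

$$\|\hat T\|/(n\kappa+1)\le t_{opt}\le\|\hat T\|/\delta .$$

Moreover, $T=\|\hat T\|\Pi$ and $t=2n\|\hat T\|/\delta$ are strictly feasible, with inverse polynomial relative margins. An interior point method therefore finds the required pair in polynomial time.

### B. Post-Processing

From now on, $F$, $B$, and $b$ refer to the tensor $T$ obtained from (3.4). The algorithm uses an absolute constant $r$ and an integer $D=\lceil\log_2(1/\epsilon)\rceil+C$. Gradients are taken with respect to the real inner product $\operatorname{Re}x^Hy$.

**Step 0: Initialization.** Solve (3.4). Carry out $\lceil n^{C\kappa}\rceil$ independent trials of Steps 1–3.

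**Step 1: Random walk.** Let $v$ be a uniformly chosen coordinate vector. Make the following move $J=\lceil C\log n\rceil$ times. Draw

$$g\sim\mathcal{CN}(0,Q),\qquad Q=(I-vv^H)B(v)(I-vv^H),$$

and replace $v$ by a uniformly distributed unit vector in $\operatorname{span}\{v,g\}$.

**Step 2: Elimination of the convex variables.** Put $\lambda=\hat F(v)$. Let $S$ be the span of $v$ and the eigenvectors of $B(v)$ whose eigenvalues exceed $\lambda/12$. Abandon the trial if $\lambda\le0$ or $\dim S>41\kappa$. Otherwise define

$$\varphi(w)=2\|w\|^4-2\|w\|^2-\hat F(w)/\lambda,\tag{3.5}$$

$$\Phi(s,z)=z-\tfrac14\nabla_z\varphi(v+s+z),\qquad s\in S,\ z\in S^\perp.$$

Let $z_0(s)=0$ and $z_{j+1}(s)=\Phi(s,z_j(s))$. Compute the Taylor polynomial $\psi_D$ of degree $D$, at $s=0$ and in real coordinates, of

$$\psi(s)=\varphi\big(v+s+z_D(s)\big).$$

**Step 3: Minimization over the remaining variables.** Find $\hat s$ that minimizes $\psi_D$ on $\|s\|\le r/2$ to within $O(2^{-D})$, as in Appendix A. Record the normalization of $v+\hat s+z_D(\hat s)$, if this vector is nonzero.

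**Step 4: Selection.** Return the recorded vector with the largest value of $\hat F$, or any unit vector if none was recorded.

The repaired tensor only selects $v$ and $S$. The function (3.5) uses the original data, so the repair does not limit the final accuracy.

## IV. Performance Analysis

Lemma IV.2 will fix $r$ and an absolute constant $\eta\in(0,1/4]$. We set

$$\delta=10^{-9}\eta^4,\qquad\gamma=\eta^2/500 .$$

Suppose that $\hat T$ is $\kappa$-regular, so that $t\le2\hat\mu$ and $|\mu(T)-\hat\mu|\le2\delta\hat\mu$. Steps 1–4 are unchanged when $T$ and $\hat T$ are scaled by a common positive factor. We may therefore assume that

$$\mu(T)=1,\qquad\|T-\hat T\|\le3\delta,\qquad\Gamma(T)\preceq3\kappa I.\tag{4.1}$$

Every unit maximizer $u$ of $\hat F$ then satisfies $F(u)\ge1-6\delta$.

The initial squared correlation of $v$ with $u$ may be only $1/n$, which can be much smaller than the error in (4.1). Treating $u$ as an approximate stationary point of $F$ would lose this small signal. We avoid the loss by letting the target move.

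*Lemma IV.1:* Assume (4.1), and let $u$ be a unit vector with $F(u)\ge1-6\delta$. Then $u^+=B(u)u/\|B(u)u\|$ satisfies $F(u^+)\ge F(u)$. From any unit vector $v$, one move of Step 1 produces $v'$ with

$$|u^Hv'|^2\ge\min\big\{1-2\eta,\ (1+\gamma/2)\,|v^Hu^+|^2\big\}\tag{4.2}$$

with probability at least $(\gamma/12)e^{-216\kappa}$.

*Proof:* Put $\ell=\|B(u)u\|$. By Lemma III.1,

$$F(u)\le\ell=T(u^+,u;u,u)\le F(u^+)^{1/4}F(u)^{3/4}\le1.$$

Hence $F(u^+)\ge F(u)$. Also $u^Hu^+=F(u)/\ell\ge1-6\delta$, so $\|u^+-u\|\le\sqrt{12\delta}$.

Choose the phase of $v$ so that $u=\alpha v+y$ with $\alpha\ge0$ and $y\perp v$. Define

$$\alpha_+=|v^Hu^+|,\qquad\beta=\sqrt{b(v,y)},\qquad\Theta=\alpha^2+\tfrac{36}{25}\beta^2 .$$

We first show that

$$\Theta\ge\min\{1-\eta,\ (1+\gamma)\alpha_+^2\}.\tag{4.3}$$

This is clear if $\alpha^2\ge1-\eta$, so assume that $\|y\|^2>\eta$.

*Case 1: $(\alpha+\beta)^2\le1/2$.* Since $B(v)\succeq0$, we have $b(v,u)\le(\alpha+\beta)^2\le1/2$. Lemma III.1 gives

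$$\ell\alpha_+=|T(v,u;u,u)|\le|T(v,y;u,u)|+\alpha|T(v,v;u,u)|\le\beta+\alpha/2 .$$

By Cauchy–Schwarz, $(\beta+\alpha/2)^2\le(\frac{25}{36}+\frac14)\Theta=\frac{17}{18}\Theta$. Since $\frac{18}{17}(1-6\delta)^2\ge1+\gamma$, (4.3) follows.

*Case 2: $(\alpha+\beta)^2>1/2$.* We claim that $\beta\ge\eta/20$. If $\alpha<1/2$, then $\beta>1/5$. If $\alpha\ge1/2$, expand $F(\alpha v+y)$ and apply Lemma III.1 to obtain

$$\begin{aligned}1-6\delta&\le\alpha^4+\|y\|^4+6\alpha^2\beta^2+4\alpha\beta(\alpha^2+\|y\|^2)\\&\le1-2\alpha^2\|y\|^2+7\beta .\end{aligned}$$

The last step uses $\alpha\beta\le\alpha\|y\|\le1/2$. Thus $7\beta\ge\eta/2-6\delta$, which proves the claim. It follows that

$$\Theta\ge\alpha^2+\frac{\eta^2}{400}\ge\alpha_+^2-2\sqrt{12\delta}+\frac{\eta^2}{400}\ge\alpha_+^2+\gamma,$$

and (4.3) holds again.

We now consider the random move. Lemma III.1 and (4.1) give $\|Q\|\le2/3$ and $\operatorname{tr}Q\le3\kappa$. Suppose that $\beta>0$. Then $\zeta=y^Hg/\beta$ is $\mathcal{CN}(0,1)$, and

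$$g=\zeta d+g',\qquad d=Qy/\beta,$$

where $g'$ is independent of $\zeta$. Here $E\|g'\|^2\le3\kappa$ and $\|d\|^2=y^HQ^2y/y^HQy\le2/3$. By Markov's inequality and the uniform phase of $\zeta$, the three conditions

$$|\zeta|^2\ge216\kappa,\qquad\|g'\|^2\le6\kappa,\qquad\operatorname{Re}\big((\zeta d)^Hg'\big)\le0$$

hold together with probability at least $\frac14e^{-216\kappa}$. They imply $\|g\|^2\le\frac{25}{36}|\zeta|^2$. Since $g\perp v$ and $u^Hg=\beta\zeta$, the projection of $u$ onto $\operatorname{span}\{v,g\}$ then has squared norm at least $\Theta$. If $\beta=0$, this conclusion always holds.

The squared correlation of a uniform unit vector in $\mathbb C^2$ with a fixed unit vector is uniform on $[0,1]$. Hence $|u^Hv'|^2\ge(1-\gamma/3)\Theta$ with conditional probability at least $\gamma/3$. The same is true if the span is one-dimensional. Combining this with (4.3) proves (4.2). Q.E.D.

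The next lemma shows that a fixed correlation is enough to obtain any accuracy, even when the minimizer is degenerate.

*Lemma IV.2:* There are absolute constants $r,\eta>0$ with the following property. Assume (4.1), let $u$ be a unit maximizer of $\hat F$, and let $v$ be a unit vector with $|u^Hv|^2\ge1-2\eta$. Then Steps 2 and 3 record a vector $e$ with $\hat F(e)\ge(1-C2^{-D})\hat\mu$.

*Proof:* Choose the phase of $u$ so that $\|u-v\|\le2\sqrt\eta$. By Lemma III.1 and (4.1), the form $\hat T(\cdot,\cdot\,;\cdot,\cdot)$ is bounded by $2$ on unit vectors. Hence $\lambda=1+O(\sqrt\eta)$, and $\lambda\ge0.9$ for small $\eta$. Since $\operatorname{tr}B(v)\le3\kappa$, we have $\dim S\le1+36\kappa/\lambda\le41\kappa$. The trial is therefore not abandoned.

For every unit vector $e$, the number $2-\hat F(e)/\lambda$ lies in $[1/2,3]$ when $\eta$ is small. The minimum of $\varphi$ on the ray through $e$ is $-1/(2-\hat F(e)/\lambda)$. Thus

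$$w_*=(2-\hat\mu/\lambda)^{-1/2}u$$

is a global minimizer of $\varphi$, and $\|w_*-v\|=O(\sqrt\eta)$. For every $w\ne0$,

$$\hat\mu-\hat F(w/\|w\|)\le9\lambda\big(\varphi(w)-\varphi(w_*)\big).\tag{4.4}$$

Let $z\in S^\perp$. The second derivative of $2\|w\|^4-2\|w\|^2$ at $v$ in the direction $z$ is $4\|z\|^2$. That of $F$ is $8b(v,z)+4\operatorname{Re}T(v,v;z,z)$, whose modulus is at most $12b(v,z)\le\lambda\|z\|^2$. Replacing $F$ by $\hat F$ changes it by at most $36\delta\|z\|^2$. Consequently,

$$\|\partial_z\Phi(0,0)\|\le\tfrac14(1+40\delta)\le\tfrac13 .$$

Express $s$ and $z$ in real orthonormal coordinates, and then allow these coordinates to take complex values. The map $\Phi$ is cubic, and its multilinear coefficients have norms $O(1)$, uniformly for small $\eta$. Complexification increases the norm of a $j$-linear map by a factor of at most $2^j$. We can therefore make the following choices in order.

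1. Choose $r'\le1/4$ so that $\|\partial_z\Phi\|\le1/2$ whenever $\|s\|,\|z\|\le r'$.
2. Choose $r\le r'$ so that $\|\Phi(s,0)-\Phi(0,0)\|\le r'/4$ whenever $\|s\|\le r$.
3. Choose $\eta$ so that $\|w_*-v\|\le r/2$ and $\|\Phi(0,0)\|\le r'/4$. This is possible because $\nabla\varphi(w_*)=0$.

For each complex $s$ with $\|s\|\le r$, the map $\Phi(s,\cdot)$ now sends the ball $\|z\|\le r'$ into itself and contracts it by a factor of $1/2$. For real $s$, its iteration is gradient descent on a strongly convex function.

Write $w_*=v+s_*+z_*$. Then $\|s_*\|\le r/2$, and $z_*$ is the fixed point of $\Phi(s_*,\cdot)$. Hence $\|z_D(s_*)-z_*\|\le2^{-D}$ and

$$\psi(s_*)\le\varphi(w_*)+O(2^{-D}).$$

The polynomial $\psi$ is bounded by an absolute constant on the complex ball $\|s\|\le r$. By Cauchy's estimate on lines through the origin, its homogeneous part of degree $j$ has modulus at most

$$C(\|s\|/r)^j.\tag{4.5}$$

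Thus $|\psi-\psi_D|\le C2^{-D}$ for $\|s\|\le r/2$. Step 3 therefore gives $\psi(\hat s)\le\varphi(w_*)+O(2^{-D})$. The vector $v+\hat s+z_D(\hat s)$ is nonzero because $r,r'\le1/4$, and (4.4) completes the proof. Q.E.D.

The two lemmas give a result that does not depend on a statistical model.

*Theorem IV.1:* For every $\kappa$-regular tensor $\hat T$ and every $\epsilon\in(0,1/4]$, the algorithm returns a unit vector $e$ with $\hat F(e)\ge(1-\epsilon)\hat\mu$, with probability at least $0.995$. It uses $(n\log(1/\epsilon))^{O(\kappa)}$ operations.

*Proof:* Let $u_0$ be a unit maximizer of $\hat F$, and put $u_{j+1}=u_j^+$. By Lemma IV.1, $F(u_j)\ge1-6\delta$ for every $j$. Let $v_0,\dots,v_J$ be the positions of the walk.

With probability at least $1/n$, the initial vector satisfies $|u_J^Hv_0|^2\ge1/n$. At move $j$, apply Lemma IV.1 with target $u_{J-j}$. If every move satisfies (4.2), induction gives

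$$|u_{J-j}^Hv_j|^2\ge\min\{1-2\eta,\ (1+\gamma/2)^j/n\}.$$

For $J=\lceil C\log n\rceil$, we obtain $|u_0^Hv_J|^2\ge1-2\eta$ with probability at least

$$\frac1n\Big(\frac\gamma{12}e^{-216\kappa}\Big)^J=n^{-O(\kappa)}.$$

With a sufficiently large constant in Step 0, some trial has this property with probability at least $0.995$. Lemma IV.2 applies to that trial. Appendix A gives the operation count. Q.E.D.

It remains to show that received data are regular. For $j=1,2$, let $\hat\Sigma_j=N^{-1}\sum_k\xi_k^{\otimes j}(\xi_k^{\otimes j})^H$ and $\Sigma_j=E\hat\Sigma_j$. Put

$$\Delta=\max_{j=1,2}\|\hat\Sigma_j-\Sigma_j\|.$$

*Lemma IV.3:* If $N\ge M$ and $\theta=M^2\log^3N/N$, then $E\Delta\le C(\sqrt\theta+\theta)$.

The proof, which accounts for the overlap between successive regressors, is in Appendix B.

*Proof of Theorem II.1:* By (2.4), Lemma IV.3, and Markov's inequality, we have $\Delta\le\delta\rho_0^2/128$ with probability at least $0.995$. We work on this event.

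Since $\Sigma_1=I$, we have $(1-\Delta)R\preceq\hat R\preceq(1+\Delta)R$. Thus $W=\hat R^{-1/2}K$ satisfies $\|WW^H-I\|\le2\Delta$ and $\|W\|^2\le2$. Let $T_0\in\mathcal P$ be the tensor in (3.1) with $d_i=\hat R^{-1/2}c_i$. Equations (2.5) and (2.7) give

$$\hat T-T_0=2\big[I-(WW^H)^{\otimes2}\big]\Pi-W^{\otimes2}(\hat\Sigma_2-\Sigma_2)(W^{\otimes2})^H .$$

Hence $\|\hat T-T_0\|\le16\Delta\le\delta\rho_0^2/8$.

Put $\rho_1=\max_i\|d_i\|^2\ge\rho_0/2$ and $t=\rho_1^2/2$. By (3.1) and $\sum_id_id_i^H\preceq2I$,

$$\|\hat T-T_0\|\le\delta t,\qquad\Gamma(T_0)\preceq2\rho_1I\preceq\frac8{\rho_0}tI,\qquad\hat\mu\ge\rho_1^2-\delta t\ge t .$$

Thus $\hat T$ is $(8/\rho_0)$-regular. Apply Theorem IV.1 and rescale its output as in (2.6). Forming $\hat T$ takes $O(Nn^4)$ operations after whitening. Q.E.D.

*Corollary IV.1:* For any $A\in\mathbb C^{m\times n}$ with $2\le n\le m$, and any $\epsilon\in(0,1/4]$, the norm $\|A\|_{2\to4}$ can be computed to relative error $\epsilon$, with probability $0.99$, in $(m\log(1/\epsilon))^{O(\sqrt m)}$ operations.

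*Proof:* Assume $A\ne0$, and let $\hat T$ be the tensor in (3.1), where the $d_i^H$ are the rows of $A$. Then $\|d_i\|^4\le\hat\mu$. For a unit vector $v$, Cauchy–Schwarz gives $\sum_i|d_i^Hv|^2\le\sqrt{m\hat\mu}$. Hence $\Gamma(\hat T)\preceq\sqrt m\,\hat\mu I$, and $\hat T$ is $\sqrt m$-regular. Q.E.D.

If $n>m$, one first restricts $A$ to the orthogonal complement of its kernel.

## V. Lower Bounds

### A. Dependence on the SINR

Call a randomized algorithm a *CM solver* if it has the accuracy and probability guarantees of Theorem II.1 whenever $N$ exceeds some fixed polynomial in $M$, $1/\rho_0$, and $1/\epsilon$. The randomized exponential time hypothesis (rETH) implies that no randomized algorithm finds the clique number of every $k$-vertex graph in time $2^{o(k)}$ [19].

*Theorem V.1:* The following statements hold even for noiseless QPSK transmission with the channel given to the solver.

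(a) Under rETH, no CM solver for fractionally spaced channels with arbitrary $p$ runs in time $2^{o(1/\rho_0)}\operatorname{poly}(N,M,1/\epsilon)$.

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no CM solver for baud spaced channels runs in time $\operatorname{poly}(N,M,1/\rho_0,1/\epsilon)$.

*Proof:* Let $G$ be a graph on $k\ge3$ vertices with edge set $\mathcal E$ and clique number $\omega$. As is customary in polynomial optimization, we use the Motzkin–Straus theorem [20], in the form

$$\max_{\|w\|=1}\sum_{\{i,j\}\in\mathcal E}|w_i|^2|w_j|^2=\tfrac12(1-1/\omega).$$

Choose a prime $P\in[k,2k]$. Form a list $\mathcal H$ of $\Theta(k^2)$ vectors in $\mathbb C^k$, each of norm at most one, consisting of:

- the $P^2$ chirps $P^{-1}(e^{2\pi\mathrm i(aj^2+bj)/P})_{j=1}^k$, with $a$ and $b$ taken modulo $P$;
- for each edge $\{i,j\}$, the three vectors $P^{-1}(e_i+\zeta e_j)$ with $\zeta^3=1$;
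- for each nonedge $\{i,j\}$, three copies each of $P^{-1}e_i$ and $P^{-1}e_j$;
- for each vertex $i$, the vector $(P^{-2}-3(k-1)P^{-4})^{1/4}e_i$.

Direct summation gives $\sum_{h\in\mathcal H}hh^H=\chi I$, where $\chi\in[1,3]$ depends only on $k$ and $P$. Modulo an odd prime, the sum and the sum of squares of two residues determine the unordered pair. The chirps therefore contribute $P^{-2}(2\|w\|^4-\sum_j|w_j|^4)$ to $\sum_h|h^Hw|^4$. The other vectors cancel the terms $|w_j|^4$, leaving

$$F_G(w):=\sum_{h\in\mathcal H}|h^Hw|^4=\frac2{P^2}\|w\|^4+\frac{12}{P^4}\sum_{\{i,j\}\in\mathcal E}|w_i|^2|w_j|^2.\tag{5.1}$$

Put $\mu_G=\chi^{-2}\max_{\|w\|=1}F_G(w)$. Different clique numbers give values of $\mu_G$ that differ by $\Omega(k^{-6})$.

For (a), take $p=k$ and $n_0=1$, and use $\mathcal H$ as the channel taps. Then $\bar\mu=\mu_G$. Without noise, $\sum_ic_i^HR^{-1}c_i=n$, so we may take $\rho_0=n/m=\Theta(1/k)$.

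For (b), take $p=1$ and $n=k$, and let $U$ be the unitary Fourier matrix. Form a scalar impulse response by writing $q+1$ consecutive copies of $Uh$ for each $h\in\mathcal H$ in turn. Up to reversal of the coordinates, the $c_i$ are the length-$k$ windows of this response, padded with zeros. They consist of $q$ copies of each of the $k$ cyclic shifts of each $Uh$, together with $O(k^3)$ windows of norm $O(1)$.

Cyclic shifts are diagonal in the Fourier basis, and (5.1) depends only on the moduli of the coordinates. Hence

$$\|R-qk\chi I\|=O(k^3),\qquad\sum_i|c_i^Hw|^4=qk\,F_G(U^Hw)+O(k^3)\|w\|^4 .$$

It follows that $qk\bar\mu=\mu_G+O(k^2/q)$. For $q=\lceil Ck^8\rceil$, an inverse polynomial approximation of $\bar\mu$ determines $\omega$. Here $\rho_0=n/m$ is inverse polynomial in $k$.

In both constructions $R\succeq I$. Rounding the taps to $O(\log k)$ bits therefore preserves the gaps and the bound $\rho\ge n/m$. We can then simulate a QPSK record exactly.

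By (2.6), a minimizer of $f$ satisfies $w^H\hat Rw\le1$. Likewise, a minimizer of $\bar f$ satisfies $w^HRw\le1$. When $\Delta\le1/2$, both satisfy $\|K^Hw\|^2\le2$, so

$$|\min f-\min\bar f|\le8\Delta .\tag{5.2}$$

By Lemma IV.3 and (2.8), a polynomial $N$ and an inverse polynomial $\epsilon$ let us read $\omega$ from the cost of the solver's output, with probability at least $2/3$. Both claims follow. Q.E.D.

The list $\mathcal H$ has $\Theta(k^2)$ members. Under rETH, (5.1) therefore also excludes a running time of $2^{o(\sqrt m)}\operatorname{poly}(m,1/\epsilon)$ for the problem in Corollary IV.1.

### B. A Gap in the Sum-of-Squares Formulation

The SDP of [1] maximizes $\tau$ subject to $f-\tau$ being a sum of squares of real-valued quadratics. Denote its value by $\tau_{sos}$. For the 5-cycle, (5.1) reproduces the classical Horn form [21], which gives the following consequence.

*Proposition V.1:* There is a noiseless channel with $n=p=5$ and $\rho\ge1/15$, and a constant $\epsilon_0>0$, such that $\tau_{sos}\le\min f-\epsilon_0$ with probability tending to one as $N\to\infty$.

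*Proof:* Use construction (a) with the 5-cycle and $P=5$, so that $m=75$. Rescale the taps so that $R=I$. Let $Y=I+0.6A$, where $A$ is the adjacency matrix of the cycle. The matrix $Y$ is positive definite and entrywise nonnegative, and its rows sum to $11/5$.

Put $s=1/(2-\bar\mu)$. Define a linear functional on polynomials of degree at most four in $w\in\mathbb R^5$ by

$$\mathcal L(1)=1,\qquad\mathcal L(w_i^2)=s/5,\qquad\mathcal L(w_i^2w_j^2)=s^2Y_{ij}/11,$$

with value zero on all other monomials. For a real quadratic $g=g_0+\sum_il_iw_i+\sum_id_iw_i^2+\sum_{i<j}g_{ij}w_iw_j$, put $d'=d+(g_0/s)\mathbf 1$. Then

$$\mathcal L(g^2)=\frac{s^2}{11}\Big(d'^{\,T}Yd'+\sum_{i<j}Y_{ij}g_{ij}^2\Big)+\frac s5\|l\|^2\ge0 .$$

Thus $\tau_{sos}\le\mathcal L(f)$.

We have $\mathcal L(\|w\|^2)=s$ and $\mathcal L(\|w\|^4)=s^2$. However, $\mathcal L(\sum_{\mathcal E}w_i^2w_j^2)=3s^2/11$, whereas the maximum of this sum on $\|w\|^2=s$ is $s^2/4$. By (2.7), (2.8), and (5.1), it follows that $\mathcal L(\bar f)<\min\bar f$. Lemma IV.3 and (5.2) transfer this gap to $f$. Q.E.D.

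## VI. Convexity Below the Level One Third

For the expected cost $\bar f$, a stronger description is available at moderate SINR. We say that $w$ *has delay $i$* if $|c_i^Hw|=\max_j|c_j^Hw|$. By (2.8), $\min\bar f<1/3$ whenever $\rho>1/\sqrt2$, which corresponds to a Wiener SINR of about 3.8 dB. The same SINR appears in the local analysis of Schniter and Johnson [7], [8].

*Theorem VI.1:* In the model of Section II, suppose that $R$ is nonsingular. Every stationary point of $\bar f$ with cost less than $1/3$ is, up to phase, the unique minimizer of $\bar f$ among all equalizers with the same delay. The conclusion can fail at cost $1/3$.

*Proof:* Whiten so that $R=I$, and put $q_j=c_j^Hw$ and $F(w)=\sum_j|q_j|^4$. Then $\|q\|\le\|w\|$. Let $u$ be the normalization of the given stationary point, and let $i$ be its delay. Choose its phase so that $q_i(u)>0$. Radial minimization shows that $\mu:=F(u)>1/2$, and the gradient of $F(w)-\mu\|w\|^4$ vanishes at $u$.

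Define the linear images

$$y=\Big(\sqrt{2\mu}\,I-\sum_jc_jc_j^H\Big)^{1/2}w,\qquad z=\big((q_j)_{j\ne i},\ y\big).$$

Let $Z$ be $zz^H$ with the diagonal entries belonging to the $q_j$ set to zero. For $w\ne0$, both $y$ and $Z$ are nonzero. Put

$$\mathcal N(w)=\big(\|z\|^2+\sqrt2\,\|Z\|_F\big)^{1/2},$$

where $\|\cdot\|_F$ is the Frobenius norm. Since $\sqrt{2\mu}\|w\|^2=|q_i|^2+\|z\|^2$, expansion gives

$$2\big(F(w)-\mu\|w\|^4\big)=\big(|q_i|^2-\mathcal N^2\big)\big(|q_i|^2-\|z\|^2+\sqrt2\,\|Z\|_F\big).\tag{6.1}$$

We claim that $\mathcal N$ is convex. The matrix $Z$ has nonnegative trace and at most one positive eigenvalue, so $Z\succeq-(\|Z\|_F/\sqrt2)I$. Consequently,

$$\mathcal N^2=\max_Y\ z^H(I+\sqrt2\,Y)z,$$

where $Y$ ranges over Hermitian matrices with the prescribed diagonal zeros, $\|Y\|_F\le1$, and $I+\sqrt2\,Y\succeq0$. The maximum is attained at $Y=Z/\|Z\|_F$. Thus $\mathcal N$ is a maximum of seminorms, which proves the claim.

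Suppose that $w\ne0$ has delay $i$ and $F(w)\ge\mu\|w\|^4$. Then

$$|q_i|^2(|q_i|^2+\|z\|^2)\ge F(w)\ge\tfrac12(|q_i|^2+\|z\|^2)^2 .$$

Hence $|q_i|\ge\|z\|$, and the second factor in (6.1) is positive. Applying this at $u$ shows that the concave function $\operatorname{Re}q_i-\mathcal N$ has value zero and gradient zero there. By concavity and phase invariance, $|q_i|\le\mathcal N$ everywhere. By (6.1), no unit vector of delay $i$ has $F>\mu$.

Suppose that another unit vector $u'\ne u$ of delay $i$, with $q_i(u')>0$, attains $\mu$. Concavity gives $q_i=\mathcal N$ on the segment from $u$ to $u'$. The homogeneous polynomial $F-\mu\|w\|^4$ then vanishes on their whole real span. On the unit circle of this plane, $q_i$ is real and changes sign, while $q_i(u)^2\ge\mu>1/2$. At some point of the circle $q_i^2=1/2$, and there $F\le1/4+1/4<\mu$. This contradiction proves uniqueness.

For sharpness, take $p=2$, $n_0=1$, $\sigma=0$, and

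$$h_l=\sqrt{2/3}\,\big(\cos(2\pi l/3),\ \sin(2\pi l/3)\big)^T,\qquad l=0,1,2.$$

Then $R=I$, and $F=1/2$ at every real unit vector. No complex unit vector does better, because $F$ is a convex function of $\operatorname{Re}(ww^H)$. Each delay thus has a continuum of inequivalent global minimizers with cost $1/3$. Q.E.D.

## VII. Conclusion

For i.i.d. proper CM symbols and white Gaussian noise, the sample CM cost can be minimized globally and blindly in polynomially many arithmetic operations at every fixed Wiener SINR. The required record length is nearly quadratic in the equalizer and channel lengths. Under rETH, the exponential dependence on the inverse SINR cannot be removed.

Several questions remain. The upper bound has the form $n^{O(1/\rho_0)}$, whereas the lower bound permits $2^{O(1/\rho_0)}$ times a fixed polynomial. We have not shown that a quadratic record length is necessary, and the analysis does not cover improper alphabets such as BPSK. An algorithm with the same guarantee and practical constants would also be of interest.

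## Appendix A

We count the operations in Steps 2 and 3. The real dimension of $S$ is $d\le\min\{82\kappa,2n\}$. A power series in $d$ variables truncated at degree $D$ has at most $(D+1)^d$ coefficients. Truncation commutes with sums and products, so $\psi_D$ can be computed in $n^{O(1)}(D+1)^{O(d)}$ operations.

Renegar [22] proved that feasibility of $\ell$ polynomial inequalities of degree at most $D$ in $d$ real variables can be decided in $(\ell D)^{O(d)}$ arithmetic operations. In a trial covered by Lemma IV.2, (4.5) bounds $\psi_D$ by an absolute constant on the complex ball of radius $3r/4$. By Cauchy's estimate, $\psi_D$ is then $O(1)$-Lipschitz on the ball of radius $r/2$.

Bisection with $O(D)$ feasibility tests finds a level $\tau$ within $2^{-D}$ of the minimum such that

$$\{s:\ \|s\|\le r/2,\ \psi_D(s)\le\tau\}\ne\emptyset.$$

Bisection on the coordinates, with $O(d(D+\log d))$ further tests, finds a box of diameter $2^{-D}$ that meets this set. Each test involves at most $2d+2$ inequalities. The projection of the center of the box onto the ball is the required $\hat s$.

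We use the same number of tests in every trial. Each trial therefore costs $(nD)^{O(\kappa)}$ operations, and so does the whole algorithm.

## Appendix B

We prove Lemma IV.3 by applying Rudelson's symmetrization argument [23] to blocks of samples. Fix $j\in\{1,2\}$. Divide the record into consecutive blocks of length $m$, the last possibly shorter. Let $Y_b\succeq0$ be the contribution of block $b$ to $\hat\Sigma_j$. The matrices with even $b$ are independent, as are those with odd $b$. Gershgorin's theorem, applied to the Gram matrix of a block, gives

$$\|Y_b\|\le\frac1N\max_{k\in b}\sum_{l\in b}|\xi_k^H\xi_l|^j.\tag{B.1}$$

For $k\ne l$, the inner product $\xi_k^H\xi_l$ is a sum of $M$ terms $\zeta_t^*\zeta_{t+l-k}$, where $\zeta$ is either the symbol sequence or one of the $p$ noise sequences. Split these terms according to the parity of $\lfloor t/|l-k|\rfloor$. Within each class they are independent, centered, and uniformly subexponential. The variable $\|\xi_k\|^2-M$ is also a sum of such terms. Bernstein's inequality and a union bound over at most $N^2$ pairs give

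$$E\max_k\|\xi_k\|^4\le CM^2\log^2N,\qquad E\max_{k\ne l}|\xi_k^H\xi_l|^2\le CM\log^2N .$$

By (B.1), $E\max_b\|Y_b\|\le CM^2\log^2N/N$ for both values of $j$.

For Hermitian matrices of size $d$ and independent random signs $\varepsilon_b$, the matrix Khintchine inequality [24] states that

$$E_\varepsilon\Big\|\sum_b\varepsilon_bY_b\Big\|\le\sqrt{2\log(2d)}\ \Big\|\sum_bY_b^2\Big\|^{1/2}.$$

Restrict $b$ to one parity, and put $\Lambda=E\|\sum_b(Y_b-EY_b)\|$. We have $d\le M^2$, $\sum_bY_b^2\preceq(\max_b\|Y_b\|)\sum_bY_b$, and $\|\sum_bEY_b\|\le\|\Sigma_j\|\le2$. Symmetrization and Cauchy–Schwarz now yield

$$\Lambda\le C\sqrt{\log M}\ \big(E\max_b\|Y_b\|\big)^{1/2}(\Lambda+2)^{1/2}\le C\sqrt{\theta(\Lambda+2)}.$$

Hence $\Lambda\le C(\sqrt\theta+\theta)$. Adding the bounds for both parities and both values of $j$ proves the lemma. Q.E.D.
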